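# Sharp Price of Anarchy Guarantees of the Natural Policy Gradient in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quality of the policies that independent natural policy gradient (NPG) produces in Markov potential games (MPGs) when all agents update at once. These dynamics can take exponential time to approach a Nash policy, so price of anarchy (POA) bounds for equilibria do not give an efficient guarantee for them. Chen, Zhang and Doan (2022) bounded the POA of a best-response variant and left other dynamics open. We first show that, in every MPG, the potential of the $T$-th iterate equals that of an $\epsilon_T$-coarse correlated equilibrium of the associated team game, where $\epsilon_T=O\big((\log d/T)^{1-\gamma}/(1-\gamma)\big)$. Here $\gamma$ is the discount factor and $d$ is the number of actions per agent. The bound involves neither the number of states or agents nor a distribution mismatch coefficient, and it yields a last-iterate POA bound in smooth cooperative games. Second, we prove that the exponent $1-\gamma$ is exact, even for two agents who can each secure the optimum alone. With one agent or one state, the rate is $1/T$. Third, we show that a floor on the action probabilities restores the rate $\tilde O(1/T)$. Finally, we show that without a common reward the welfare of NPG can violate the POA bound for exponentially long.

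## 1. Introduction

Independent NPG is a basic algorithm of multi-agent reinforcement learning: every agent runs multiplicative weights on its own advantage function at every state. In MPGs, its analysis has concentrated on convergence to Nash policies. A system designer, however, needs to know how much value the agents collect after a given number of updates.

Chen et al. (2022) raised this question. They extended smoothness and the POA (Roughgarden, 2015) to Markov games, and bounded the POA of near-Nash policies and of dynamics in which one agent at a time computes an approximate best response. They listed guarantees for the standard, concurrent NPG and POA bounds for other dynamics as open problems.

There are two usual routes to such a bound, and both fail for NPG. The first is to wait for a near-Nash policy, which can take exponential time even without states (Anagnostides et al., 2026). The second is to apply smoothness to a no-regret sequence of policies. We show that NPG can have linear regret for exponentially many iterations in a cooperative game with four states.

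This paper proves that a guarantee holds nevertheless, and determines its rate. In Section 3, we replay earlier iterates to build an approximate coarse correlated equilibrium (CCE) whose potential is exactly that of the last iterate. In Section 4, we deduce POA bounds with error $O(T^{-(1-\gamma)})$. In Section 5, we prove a matching lower bound. For fixed $\gamma$, the worst-case number of iterations needed to come within $\epsilon$ of the POA bound is therefore
$$(1/\epsilon)^{\frac{1}{1-\gamma}},$$
up to an arbitrarily small loss in the exponent. At $\gamma=0.95$, the exponent is 20. A floor on the action probabilities lowers it to 1.

### 1.1 Related work

**NPG convergence in MPGs.** Agarwal et al. (2021) proved a dimension-free $O(1/T)$ rate for one agent. Fox et al. (2022) proved asymptotic convergence in MPGs with isolated stationary points. The Nash-gap rates for unregularized NPG of Zhang et al. (2022a), Sun et al. (2023) and Alatur et al. (2024) depend on state-coverage coefficients and on a trajectory-dependent lower bound on the probability of greedy actions. Ding et al. (2022) avoided the latter by using Euclidean updates. Anagnostides et al. (2026) proved an exponential lower bound on the time that multiplicative weights needs to reach a near-Nash point of a potential game. Our lower bounds exploit the same inertia of accumulated payoffs, but concern welfare, for which stateless games present no such obstacle.

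**POA bounds in Markov games.** Radanovic et al. (2019) used smoothness for two collaborating agents, one of whom changes its policy slowly. Zhang et al. (2023) bounded the POA of Nash policies for decoupled dynamics and local policies. D'Andrea and Light (2026) gave welfare bounds for a coarse correlated solution concept under a Markov smoothness condition. To our knowledge, no finite-time, dimension-free POA bound was known for concurrent NPG.

**Equilibria built from past iterates.** Replaying past iterates is the idea behind the certified policies of Bai et al. (2020) and Jin et al. (2021). Those algorithms, and the ones analyzed by Zhang et al. (2022b), use specially averaged critics. Erez et al. (2023) and Yorulmaz et al. (2026) designed optimistic algorithms for general-sum games. We keep the ordinary on-policy critic and use monotonicity in its place, together with a public lottery over continuation values in the spirit of Abreu et al. (1990). The recursion behind our exponent resembles that of Q-learning with stepsize $1/t$ (Szepesvári, 1997). Probability floors are a standard tracking device in online learning (Herbster and Warmuth, 2001).

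## 2. Preliminaries

**Markov game.** There are $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i$, a transition function $P$, rewards $r^i$, and a discount factor $\gamma\in(0,1)$. We write
$$H=\frac1{1-\gamma},\qquad d=\max_i|\mathcal A^i|.$$
A *product policy* is a stationary policy $\pi(a|s)=\prod_i\pi^i(a^i|s)$. Agent $i$'s discounted value is $V^i_\pi(s)$, and the welfare is $V_\pi=\sum_iV^i_\pi$. A policy written in place of an action denotes an expectation over that action.

A game is *episodic* if its states form layers, every transition leads to the next layer, and the last layer is one absorbing state whose rewards do not depend on the actions.

**Markov potential game.** Given $\phi:\mathcal S\times\mathcal A\to\mathbb R$, let $\Phi_\pi(s)$ be the discounted value of $\pi$ under the reward $\phi$.

**Definition 2.1** (Markov potential game). The game is an MPG with potential $\phi$ if
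$$V^i_{\bar\pi^i,\pi^{-i}}(s)-V^i_\pi(s)=\Phi_{\bar\pi^i,\pi^{-i}}(s)-\Phi_\pi(s)$$
for all $i$, $s$ and product policies $\pi,\bar\pi$. It is *fully cooperative* if $r^i=\phi$ for all $i$.

We normalize $\phi$ to $[0,1]$. Let $\Phi_*$ be the optimal value of the MDP with reward $\phi$ and joint actions. It is attained by a deterministic policy $\pi_*$, which is a product policy. For $F\in\mathbb R^{\mathcal S}$, put
$$Q_F(s,a)=\phi(s,a)+\gamma\sum_{s'}P(s'|s,a)F(s').$$

**NPG dynamics.** We start from the uniform policy $\pi_0$ and abbreviate $\Phi_{\pi_t}$ as $\Phi_t$. Let $A^i_t(s,a^i)$ be agent $i$'s advantage under $\pi_t$, averaged over the other agents' actions. Under the tabular softmax parameterization, the standard NPG dynamics is (Chen et al., 2022)
$$\pi^i_{t+1}(a^i|s)\propto\pi^i_t(a^i|s)\exp\big(\eta A^i_t(s,a^i)\big)\quad\text{for all }i\text{ and }s. \tag{1}$$
Throughout, $0<\eta\le 1/(4H)$.

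Differentiate the identity in Definition 2.1 with respect to agent $i$'s logit at $(s,a^i)$. By the policy gradient theorem, each side is the same positive factor times the corresponding advantage. Hence
$$A^i_t(s,a^i)=Q_{\Phi_t}(s,a^i,\pi_t^{-i})-\Phi_t(s). \tag{2}$$

**Coarse correlated equilibrium.** A *mediated policy* $\sigma$ has finitely many labels, each carrying a product policy, and an initial label. At every step a new label is drawn from a distribution that depends on the current state and the previous label. The agents then play the policy of the new label.

A *deviation* $\bar\pi^i$ may depend on the current state and on all past states, actions and labels. It does not see the label just drawn.

**Definition 2.2** ($\epsilon$-CCE of the potential). A mediated policy $\sigma$ is an $\epsilon$-CCE of the potential if $\Phi_{\bar\pi^i,\sigma^{-i}}(s)\le\Phi_\sigma(s)+\epsilon$ for every agent $i$, deviation $\bar\pi^i$ and state $s$.

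In a fully cooperative game, this is an $\epsilon$-CCE of the game itself.

## 3. Last-iterate guarantees of the natural policy gradient in MPGs

We treat (1) together with a variant that has a probability floor $\zeta\in[0,1/d)$. Let $\Delta^i_\zeta$ be the set of distributions on $\mathcal A^i$ whose entries are all at least $\zeta$, and set
$$\pi^i_{t+1}(\cdot|s)=\arg\max_{p\in\Delta^i_\zeta}\Big\{\langle p,A^i_t(s,\cdot)\rangle-\tfrac1\eta\mathrm{KL}\big(p\,\|\,\pi^i_t(\cdot|s)\big)\Big\}. \tag{3}$$
For $\zeta=0$ this is (1). Let $G^i_t(s)$ be the maximum in (3). The choice $p=\pi^i_t(\cdot|s)$ shows that $G^i_t(s)\ge0$.

Lemma 3.1 follows the single-agent argument of Agarwal et al. (2021). Unlike the improvement lemma of Sun et al. (2023), it allows a stepsize independent of $N$.

**Lemma 3.1** (Improvement and statewise regret, proof in Appendix A). *Under (3), for all $s$, $i$, $t'\le t$ and $p\in\Delta^i_\zeta$,*
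$$\Phi_{t+1}(s)-\Phi_t(s)\ge\sum_jG^j_t(s)\ge0, \tag{4}$$
$$\sum_{u=t'}^t\langle p,A^i_u(s,\cdot)\rangle\le H+\tfrac1\eta\mathrm{KL}\big(p\,\|\,\pi^i_{t'}(\cdot|s)\big). \tag{5}$$

For one agent, (5) gives a regret bound after weighting the states by the comparator's visitation measure. With several agents, that measure moves with the other agents' policies, and the argument breaks down. We use the following construction instead.

Choose a nonempty window $I_t\subseteq\{0,\dots,t\}$ for each $t\le T$, and write $\mathbb E_{u\in I_t}$ for the uniform average over it. By (4), there is $\lambda_t(s)\in[0,1]$ such that
$$\Phi_t(s)=\lambda_t(s)\,\Phi_*(s)+(1-\lambda_t(s))\,\mathbb E_{u\in I_t}\Phi_u(s). \tag{6}$$

The *replay policy* $\sigma$ has labels $0,\dots,T$ and $*$, which carry $\pi_0,\dots,\pi_T$ and $\pi_*$. Its initial label is $T$. From label $t$ at state $s$, it moves to $*$ with probability $\lambda_t(s)$, and otherwise to a uniform label in $I_t$. The label $*$ is absorbing.

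Let $\sigma^\circ$ be the same policy with every $\lambda_t(s)$ replaced by zero. Both policies are used only in the analysis.

**Lemma 3.2** (Replay). *We have $\Phi_\sigma=\Phi_T$ and $\Phi_{\sigma^\circ}\le\Phi_T$. Suppose also that $\mathbb E_{u\in I_t}A^i_u(s,a^i)\le b_t$ for all $i,s,a^i$, where $b_t\ge0$. For either replay policy, let $U^i(s,t)$ be the largest potential that agent $i$ can reach by deviating from state $s$ and label $t$. Then $g_t=\max_{i,s}(U^i(s,t)-\Phi_t(s))_+$ satisfies*
$$0\le g_t\le H,\qquad g_t\le b_t+\gamma\,\mathbb E_{u\in I_t}g_u. \tag{7}$$

*Proof.* Consider the function equal to $\Phi_t(s)$ at $(s,t)$ and to $\Phi_*(s)$ at $(s,*)$. By (6), it solves the policy evaluation equation of $\sigma$. By (4), it is a supersolution of that of $\sigma^\circ$. This proves the first claim.

A deviating agent faces a finite MDP on state–label pairs, and can obtain at most $\Phi_*$ once the label is $*$. Let $\lambda$ be the probability of moving to $*$ from $(s,t)$. The Bellman equation and (2) give
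$$U^i(s,t)\le\lambda\Phi_*(s)+(1-\lambda)\max_{a^i}\mathbb E_{u\in I_t}\big[\Phi_u(s)+A^i_u(s,a^i)+\gamma g_u\big].$$
The right side is at most $\Phi_t(s)+b_t+\gamma\mathbb E_{u\in I_t}g_u$. ∎

### 3.1 The standard NPG dynamics

**Theorem 3.3** (The last iterate has the value of an approximate CCE). *Consider any MPG and the dynamics (1). Let*
$$m=\Big\lceil1+\frac{\log d}{\eta H}\Big\rceil,\qquad\epsilon_T=2H\Big(\frac{m}{T+1}\Big)^{1-\gamma}.$$
*For every $T$, there is an $\epsilon_T$-CCE $\sigma$ of the potential with $\Phi_\sigma(s)=\Phi_T(s)$ at every state. For $\eta=1/(4H)$, we have $m=\lceil1+4\log d\rceil$.*

*Proof.* Take $I_t=\{0,\dots,t\}$. By (5) with $t'=0$, Lemma 3.2 applies with $b_t=Hm/(t+1)$. It remains to show that $g_T\le\epsilon_T$.

Put $Y_n=Hm+\gamma\sum_{u<n}g_u$. Then (7) says $g_{n-1}\le Y_n/n$, so $Y_n-Y_{n-1}\le\gamma Y_n/n$. Since $(1-1/n)^\gamma\le1-\gamma/n$,
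$$Y_n\le\Big(\frac n{n-1}\Big)^\gamma Y_{n-1}\qquad(n\ge2).$$
Also $Y_m\le2Hm$. For $n\ge m$, it follows that $g_{n-1}\le Y_n/n\le2H(m/n)^{1-\gamma}$. For $n<m$, the same bound follows from $g_{n-1}\le H$. ∎

### 3.2 NPG dynamics with a probability floor

The exponent $1-\gamma$ arises because (5) is useful only on windows that start at zero. Every step of the replay then shrinks the label by a constant factor on average. A floor makes (5) useful on short windows too.

**Theorem 3.4** (Rate with a probability floor). *Let $T\ge1$, and run (3) with $\eta=1/(4H)$ and $\zeta=1/(d(T+1))$. Then Theorem 3.3 holds with*
$$\epsilon_T=\frac{8H^3\big(1+2\log(d(T+1))\big)}{T+1}.$$

*Proof.* For an action $a^i$, let $p_{a^i}\in\Delta^i_\zeta$ put mass $\zeta$ on every other action. Then
$$A^i_u(s,a^i)\le\langle p_{a^i},A^i_u(s,\cdot)\rangle+d\zeta H. \tag{8}$$
By (5), the sum of $A^i_u(s,a^i)$ over any interval in $\{0,\dots,T\}$ is at most $B=2H+4H\log(1/\zeta)$.

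Let $I_t$ consist of the integers $u\le t$ with $u+1\ge\frac{1+\gamma}2(t+1)$. There are at least $(t+1)/(2H)$ of them, so we can take $b_t=2HB/(t+1)$. For $Y=\max_{t\le T}(t+1)g_t$, inequality (7) gives
$$Y\le2HB+\frac{2\gamma}{1+\gamma}Y.$$
Thus $Y\le4H^2B$. ∎

## 4. Bounding the price of anarchy of the NPG dynamics

### 4.1 Definition of smoothness

**Definition 4.1** (Smooth Markov game; Chen et al., 2022). A game is $(\alpha,\beta)$-smooth if $\sum_iV^i_{\bar\pi^i,\pi^{-i}}(s)\ge\alpha V_{\bar\pi}(s)-\beta V_\pi(s)$ for all states $s$ and product policies $\pi,\bar\pi$.

In such a game, every Nash policy obtains at least a fraction $\alpha/(1+\beta)$ of the optimal welfare. As usual, only an optimal $\bar\pi$ is needed for this conclusion. We will need to specify the class over which $\pi$ ranges.

**Definition 4.2** (Smooth potential). Let $\alpha>0$ and $\beta>-1$. The potential is $(\alpha,\beta)$-smooth *against a class $\Pi$* if, for some optimal $\pi_*$,
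$$\frac1N\sum_i\Phi_{\pi^i_*,\pi^{-i}}(s)\ge\alpha\Phi_*(s)-\beta\Phi_\pi(s)\qquad\text{for all }s\text{ and }\pi\in\Pi. \tag{9}$$

In a fully cooperative game, Definition 4.1 implies (9) against product policies. We also consider mediated policies and *time-varying* policies, which use a prescribed product policy at each step. With one state, the three classes give the same condition. Negative $\beta$ is natural for large teams: a monotone submodular stage reward has $\alpha=1/N$ and $1+\beta=2/N$.

### 4.2 POA bound for the standard NPG dynamics

**Theorem 4.3** (Last-iterate POA bound). *Suppose that one of the following holds.*

1. *The potential is $(\alpha,\beta)$-smooth against mediated policies.*
2. *The potential is $(\alpha,\beta)$-smooth against time-varying policies, and $\beta\ge0$.*
3. *The game is fully cooperative and satisfies Definition 4.1, and either it is episodic with $\beta\ge0$, or $N=2$ and $\beta=0$.*

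*Then the dynamics (1) satisfies, for all $T$ and $s$,*
$$\Phi_T(s)\ge\frac\alpha{1+\beta}\Phi_*(s)-\frac{\epsilon_T}{1+\beta}, \tag{10}$$
*with $\epsilon_T$ from Theorem 3.3. The floored dynamics of Theorem 3.4 satisfies (10) with the $\epsilon_T$ given there.*

*Proof.* The bound $g_T\le\epsilon_T$ holds for both replay policies. For either one, the left side of (9) is therefore at most $\Phi_T(s)+\epsilon_T$.

In case 1, apply (9) to $\sigma$ and use $\Phi_\sigma=\Phi_T$.

In case 2, the labels of $\sigma^\circ$ are drawn independently of states and actions. Given the label sequence, $\sigma^\circ$ is a time-varying policy. Averaging (9) over the sequence gives
$$\Phi_T+\epsilon_T\ge\alpha\Phi_*-\beta\Phi_{\sigma^\circ}\ge\alpha\Phi_*-\beta\Phi_T.$$

Case 3 reduces to case 2. In an episodic game with a given initial state, each nonabsorbing state can be visited at only one time. A time-varying policy can thus be replaced by a stationary one in every term of (9). If $N=2$ and $\beta=0$, each term on the left of (9) involves the policy of only one agent from $\pi$. Minimizing that term is an MDP, so a stationary policy attains the minimum. ∎

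In a fully cooperative game $V_\pi=N\Phi_\pi$. From any initial distribution $\mu$, the ratio of the welfare of $\pi_T$ to the optimum is therefore at least
$$\frac\alpha{1+\beta}-\frac{\epsilon_T}{(1+\beta)\Phi_*(\mu)}.$$
In a general MPG with $\kappa V_\pi\le\Phi_\pi\le V_\pi$ for all $\pi$, inequality (10) gives $V_{\pi_T}\ge\frac{\kappa\alpha}{1+\beta}\max_\pi V_\pi-\frac{\epsilon_T}{1+\beta}$.

The same recursion gives a bound that can be checked from one-step rewards and transitions.

**Proposition 4.4** (A one-step sufficient condition). *Fix a product policy $\bar\pi$ and $\nu>0$. For $f\in\{\phi,P\}$, define*
$$\tilde f(s,a)=f(s,a)+\frac1\nu\sum_i\big(f(s,\bar\pi^i,a^{-i})-f(s,a)\big).$$
*Suppose $\tilde P\ge0$, and let $L$ be the minimum discounted value of the MDP $(\tilde\phi,\tilde P)$. Then (1) satisfies $\Phi_T\ge L-2H\big(\lceil Nm/\nu\rceil/(T+1)\big)^{1-\gamma}$.*

*Proof.* By (2),
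$$\mathbb E_{a\sim\pi_u(s)}\big[\tilde\phi(s,a)+\gamma\tilde P(s,a)\Phi_u\big]=\Phi_u(s)+\frac1\nu\sum_iA^i_u(s,\bar\pi^i).$$
The same identity for $\pi_*$, whose advantages are nonpositive, shows $L\le\Phi_*$. Hence $g_u=\max_s(L(s)-\Phi_u(s))_+$ is at most $H$.

The left side above is at least $L(s)-\gamma g_u$. Averaging over $u\le t$ and using (4) and (5) gives (7) with $b_t=H\lceil Nm/\nu\rceil/(t+1)$. We conclude as in Theorem 3.3. ∎

For example, let each $\phi(s,\cdot)$ be a nonnegative monotone submodular function of the chosen agent–action pairs, and let $\bar\pi$ maximize it at each state. The inequality of Vetta (2002),
$$\sum_i\big(\phi(s,\bar a^i,a^{-i})-\phi(s,a)\big)\ge\phi(s,\bar a)-2\phi(s,a),$$
gives $\tilde\phi(s,a)\ge\frac12\max_{a'}\phi(s,a')$ for $\nu=2$. If agent $i$ can lower each transition probability by at most a fraction $\delta_i$, and $\sum_i\delta_i\le2$, then $\tilde P\ge0$. In that case $L\ge\frac H2\min_s\max_a\phi(s,a)$.

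### 4.3 POA bound for the floored dynamics under stationary smoothness

With a floor, smoothness against product policies is enough. The next theorem covers every fully cooperative game that satisfies Definition 4.1 with $\beta\ge0$.

**Theorem 4.5** (POA bound with a probability floor, proof in Appendix B). *Let the potential be $(\alpha,\beta)$-smooth against product policies, with $\beta\ge0$. For $\epsilon\in(0,1]$, run (3) with $\eta=1/(4H)$ and $\zeta=\epsilon/(3dH^2)$. Then $\Phi_T\ge\frac\alpha{1+\beta}\Phi_*-\epsilon$ at every state whenever*
$$T\ge\big\lceil432\,dH^6/\epsilon^3\big\rceil\,\big\lceil H\log(3H/\epsilon)\big\rceil.$$

## 5. Lower bounds for the standard NPG dynamics

### 5.1 The exponent $1-\gamma$ is exact

**Theorem 5.1** (Matching lower bound, proof in Appendix C). *Fix $\gamma\in(0,1)$, $\eta\le1/(4H)$ and $p>1-\gamma$. There are $c,C>0$ such that the following holds for every $T\ge2$. There are two-agent fully cooperative games of each of the two kinds below, with at most $C\log T$ states and a state $s$ at which (1) satisfies*
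$$\Phi_T(s)\le\alpha\Phi_*(s)-cT^{-p}.$$

*(a) There are at most $C$ actions per agent, and $\alpha=1$. Each agent has a policy that secures $\Phi_*$ whatever the other agent does, so (9) holds with $(\alpha,\beta)=(1,0)$ against all policies.*

*(b) There are at most $CT$ actions per agent, and Definition 4.1 holds with $(\alpha,\beta)=(1/2,0)$.*

By (a), the exponent in Theorems 3.3 and 4.3 cannot be improved, even if the bound may depend polynomially on the size of the game. Letting $\gamma$ approach 1 shows that no polynomial in $|\mathcal S|$, $d$, $H$ and $1/\epsilon$ bounds the iteration complexity of (1). Theorem 3.4 gives such a polynomial once a floor is added. Since our upper bound is logarithmic in $d$, part (b) shows that its exponent is also exact under the original definition of smoothness.

The construction works as follows. At each state, an agent can exit or continue. Exiting has a small cost if both agents do it, while always continuing costs nothing. An exiting agent also names the state to which the game moves if the other agent continues.

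Small side costs make the named state change over time, so that at iteration $u$ it is a state where the agents will keep exiting until about $u$. Let $D(t)$ be the exit cost at a state where they keep exiting until $t$. Continuing looks worse than exiting, in total up to time $t$, provided that
$$D(t)<\frac\gamma t\int_0^tD(u)\,du.$$
For $p<1$, the function $D(t)=t^{-p}$ satisfies this exactly when $p>1-\gamma$.

### 5.2 Welfare in general MPGs

Theorem 4.3 bounds the potential. One might hope that Definition 4.1 also bounds the average welfare in every MPG, as it does without states. This is false, even for episodic games that satisfy the assumption $0<\Phi_\pi\le V_\pi$ used by Chen et al. (2022) for best-response dynamics.

**Theorem 5.2** (Exponentially long failure, proof in Appendix D). *Fix $\gamma\in(0,1)$ and $\eta\le1/(4H)$. There is $c>0$ such that the following holds for every $K\ge1$. There is an episodic MPG with four states, $K+2$ agents and $\mathrm{poly}(K)$ actions per agent that is $(\alpha,0)$-smooth for some $\alpha>0$ and satisfies $0<\Phi_\pi\le V_\pi$. From a state $s_0$, the dynamics (1) satisfies*
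$$\frac1T\sum_{t<T}V_{\pi_t}(s_0)\le(1-c)\,\alpha\max_\pi V_\pi(s_0)\qquad\text{for all }1\le T\le2^K.$$
*Removing one agent, who has a single action, leaves a fully cooperative game in which some agent has regret at least $cT$ against a fixed policy for all these $T$.*

## 6. Conclusion and discussion

We have shown that the last iterate of concurrent NPG has the potential of an approximate CCE in every MPG (Section 3). This gives dimension-free POA bounds in smooth cooperative games (Section 4). The exact exponent is $1-\gamma$, a probability floor raises it to 1, and the welfare guarantee does not extend to general smooth MPGs (Section 5).

**Future work.** (i) For the unfloored dynamics in non-episodic cooperative games, we assume smoothness against time-varying or mediated policies, except when $N=2$ and $\beta=0$. We have not determined whether Definition 4.1 alone suffices there. (ii) All our results use exact advantages. The floored dynamics is a natural candidate for a sample-based analysis. (iii) It would be useful to know which neural parameterizations preserve the statewise inequalities of Lemma 3.1.

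## Appendix A. Proof of Lemma 3.1

Fix $s$ and $t$. Write $\pi,\pi'$ for $\pi_t(\cdot|s),\pi_{t+1}(\cdot|s)$, and put $A^i=A^i_t(s,\cdot)$ and $Q=Q_{\Phi_t}(s,\cdot)\in[0,H]$.

The optimality conditions of (3) give
$$\pi'^i(a)=\max\{\zeta,\ \pi^i(a)e^{\eta A^i(a)}/Z^i\}$$
for a normalizer $Z^i$. Summing over $a$ and applying Jensen's inequality shows $Z^i\ge\mathbb E_{\pi^i}e^{\eta A^i}\ge1$. Since $\pi^i\ge\zeta$, the function $h_i=\pi'^i/\pi^i-1$ satisfies $1+h_i\le e^{1/4}$.

We have $(1+h)\log(1+h)-h\ge h^2/(2\max\{1,1+h\})$ for $h>-1$. Therefore
$$X:=\sum_i\mathbb E_{\pi^i}h_i^2\le2e^{1/4}\sum_i\mathrm{KL}(\pi'^i\|\pi^i).$$

Under $\pi$, the $h_i$ are independent and have mean zero. Let $R=\prod_i(1+h_i)-1-\sum_ih_i$, which also has mean zero. If $X\le1$, orthogonality gives $\mathbb ER^2\le e^X-1-X\le X^2$. If $X>1$, the triangle inequality gives $\mathbb E|R|\le2+\sqrt X$. In both cases $\mathbb E|R|\le3X$. Thus
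$$|\mathbb E_\pi RQ|=|\mathbb E_\pi R(Q-H/2)|\le3e^{1/4}H\sum_i\mathrm{KL}(\pi'^i\|\pi^i)\le\frac1\eta\sum_i\mathrm{KL}(\pi'^i\|\pi^i),$$
because $3e^{1/4}<4$. By (2),
$$\mathbb E_{\pi'}Q-\Phi_t(s)=\sum_i\langle\pi'^i,A^i\rangle+\mathbb E_\pi RQ\ge\sum_iG^i_t(s)\ge0.$$
The vector $\Phi_{t+1}-\Phi_t$ is obtained by applying $\sum_{k\ge0}\gamma^kP_{\pi_{t+1}}^k$ to these nonnegative one-step gains. Keeping the term $k=0$ proves (4).

First-order optimality in (3) says that $\langle\eta A^i-\log(\pi'^i/\pi^i),\,p-\pi'^i\rangle\le0$ for $p\in\Delta^i_\zeta$. Rearranging gives
$$\langle p,A^i\rangle\le G^i_t(s)+\tfrac1\eta\big(\mathrm{KL}(p\|\pi^i)-\mathrm{KL}(p\|\pi'^i)\big).$$
We sum over the iterations. The divergences telescope, and $\sum_uG^i_u(s)\le H$ by (4). This proves (5). ∎

## Appendix B. Proof of Theorem 4.5

Define
$$(\Gamma F)(s)=\min_{\pi(\cdot|s)\text{ product}}\ \max_{i,a^i}\ Q_F(s,a^i,\pi^{-i}).$$
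This is a monotone $\gamma$-contraction with a fixed point $L\in[0,H]^{\mathcal S}$. Let $\hat\pi$ attain the minima at $L$.

For each agent $i$, the function $L$ is a supersolution of the Bellman equation for responding to $\hat\pi^{-i}$. Hence $\Phi_{\pi^i_*,\hat\pi^{-i}}\le L$ and $\Phi_{\hat\pi}\le L$. Since $\beta\ge0$, inequality (9) gives $L\ge\frac\alpha{1+\beta}\Phi_*$.

Next we bound the advantages by the gains $G$. Fix $u,s,i,a^i$, write $\pi^i=\pi^i_u(\cdot|s)$, and suppose $x=\langle p_{a^i},A^i_u(s,\cdot)\rangle>0$. In (3), take
$$p=\pi^i+\lambda(p_{a^i}-\pi^i),\qquad\lambda=\zeta\eta x/2\le1.$$
Then $\mathrm{KL}(p\|\pi^i)\le\chi^2(p\|\pi^i)\le\lambda^2/\zeta$, so $G^i_u(s)\ge\zeta\eta x^2/4$. With (8), and whatever the sign of $x$,
$$A^i_u(s,a^i)\le d\zeta H+2\sqrt{G^i_u(s)/(\zeta\eta)}.$$

Let $w=\lceil432\,dH^6/\epsilon^3\rceil$. By (4), for every $s$ and $t$ there is $u\in[t,t+w)$ with $\sum_iG^i_u(s)\le H/w$. At this $u$, every advantage at $s$ is at most $e:=2\epsilon/(3H)$. Monotonicity gives
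$$\Phi_{t+w}(s)\ge\Phi_u(s)\ge(\Gamma\Phi_u)(s)-e\ge(\Gamma\Phi_t)(s)-e.$$
Iterating, $\Phi_{nw}\ge L-\gamma^nH-eH$. For $n=\lceil H\log(3H/\epsilon)\rceil$ this is at least $L-\epsilon$, and (4) extends the bound to all later iterations. ∎

## Appendix C. Proof of Theorem 5.1

It suffices to prove a gap of order $T^{-p}/\log T$ for every $p\in(1-\gamma,1)$.

### C.1 Constants

For $q>1$ and an integer $n\ge1$, let
$$\psi(z)=\min\{q^n,1/z\}^p,\qquad I=\int_0^1\psi(z)\,dz.$$
As $n\to\infty$, we have $I\to1/(1-p)>1/\gamma$. We can therefore fix $q$, $n$ and $\delta\in(0,1/8]$ such that
$$\gamma(1-\delta)^4q^{-3p}I\ge1+4\delta. \tag{11}$$

Set $h_0=0$ and $h_{\ell+1}=h_\ell+q^{\ell+2}$. Choose an integer $M\ge2$ with $ne^2M^{-(1-1/q)}\le\delta$, and put
$$R=\frac{2h_n\log M}\delta,\qquad\Lambda=3q^{pn},\qquad\bar x=\frac\delta{2\Lambda},\qquad W=\lceil2e^{2R}/\bar x\rceil.$$
None of these constants depends on $T$.

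Let $K=\lceil\log_qT\rceil$. For $1-n\le k\le K$, define
$$D_k=\frac{\gamma\,q^{-p(k+n)}}{8H(K+n)},\qquad t_k=\frac{Rq^k}{\eta D_0},\qquad c_{k,\ell}=\frac{h_\ell\log M}{\eta t_k}.$$
Then $t_K\ge T$ and $\eta t_kD_k=Rq^{(1-p)k}$. In particular, $0\le c_{k,\ell}\le\delta D_k/2$ for $k\ge1$ and $0\le\ell\le n$. Finally, let $\xi=\delta D_K/2$.

### C.2 The games

The states are $1-n,\dots,K$ and an absorbing state $\bot$. The common reward is $1/2$ minus a cost, and the cost at $\bot$ is zero.

Each agent has $E$ copies of the action *continue*, and $EWM^\ell$ copies of the action *exit $\ell$* for each $\ell=0,\dots,n$. The table gives the cost and the next state at state $k$.

| Actions | $k\ge1$ | $k\le0$ |
|---|---|---|
| continue, continue | $0$; $\bot$ | $0$; $\bot$ |
| continue, exit $\ell$ (either order) | $0$; $k-\ell$ | $0$; $\bot$ |
| exit $\ell$, exit $\ell'$ | $D_k+c_{k,\ell}+c_{k,\ell'}$; $\bot$ | $D_k$; $\bot$ |

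All these costs lie in $[0,\bar c]$, where $\bar c=\gamma/(4H(K+n))$.

**Game (a).** Take $E=1$. An agent who always continues secures zero cost. Thus $\Phi_*=H/2$, and the smoothness claim follows.

**Game (b).** Take $E=\lceil\max\{T,2H/\xi\}\rceil=O(T)$, and give each agent one more action, *bonus*. It acts as continue, unless both agents play it at a state other than $\bot$. In that case the cost is $-1/2$, and the next state is uniform on the $K+n$ states other than $\bot$. Thus $\Phi_*=H$ at these states.

We check Definition 4.1 for game (b). It is immediate at $\bot$. At any other state, let $y$ be the largest exit probability under $\bar\pi$, taken over both agents and all states other than $\bot$. A positive cost requires both agents to exit, so
$$\Phi_{\bar\pi^1,\pi^2}+\Phi_{\pi^1,\bar\pi^2}\ge H-2H\bar cy=H-\frac{\gamma y}{2(K+n)}.$$
Under $\bar\pi$, one of the first two rewards is at most $1/2$ with probability at least $y/(K+n)$. Hence the right side is at least $\Phi_{\bar\pi}$. This is $(1/2,0)$-smoothness.

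In both games $\alpha\Phi_*(K)=H/2$. It remains to bound the discounted cost $J_t(k)=H/2-\Phi_t(k)$ from below.

### C.3 Preliminary bounds

By symmetry, the two agents always have the same policy, and copies of an action have equal probability. At state $k$, let $x_t(k)$ be the probability of not exiting, and let $o_t(k)=x_t(k)/(1-x_t(k))$. Let $\nu_t(\ell)$ be the distribution of $\ell$ given an exit. Initially,
$$o_0(k)\le2/W\le\bar xe^{-2R}.$$

In game (b), the probability of bonus is at most $2/E$ at all $t\le T$. Indeed, while this bound holds, the action costs of bonus and continue differ by at most $2H/E$. The ratio of their total probabilities starts at $1/E$, and so is at most $e^{2\eta HT/E}/E\le2/E$ at the next iteration.

Since $2H/E\le\xi$, the action cost of bonus is at least that of continue minus $\xi$. The expected total of all negative costs is also at least $-\xi$. Hence, in both games,
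$$J_t(k)\ge(1-x_t(k))^2D_k-\xi\qquad(t\le T). \tag{12}$$

For an upper bound, let $Y=\max_k(J_0(k))_+/D_k$. The evaluation equation of $\pi_0$ gives
$$Y\le1+\tfrac32\delta+2\bar xq^{pn}Y\le2+Y/3.$$
So $Y\le3$, and (4) gives $J_t(k)\le3D_k$ for all $t$. Consequently, for $k\ge1$ and $t\le T$,
$$J_t(k-\ell)\le\Lambda D_k,\qquad|\gamma J_t(k-\ell)-c_{k,\ell}|\le\Lambda D_k. \tag{13}$$

### C.4 The agents keep exiting at state $k$ until time $t_k$

**Lemma C.1.** *For $t\le\min\{T,t_k\}$, we have $o_t(k)\le\bar x$ if $k\le0$, and $o_t(k)\le\bar xe^{-\delta\eta D_kt}$ if $k\ge1$.*

*Proof.* In one iteration, $\log o_t(k)$ increases by at most $\eta$ times the difference between the largest action cost of an exit and the smallest action cost of a non-exit. For $k\le0$, this difference is at most $D_k+\xi\le2D_k$. Since $\eta t_kD_k\le R$, the claim follows.

For $k\ge1$, we use induction on $t$, simultaneously for all $k$. The case $t=0$ is clear. Fix $t\le\min\{T,t_k\}$ and $u<t$, and abbreviate $x_u=x_u(k)$. The action costs at state $k$ are
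$$C_u(\text{continue})=(1-x_u)\,\gamma\sum_\ell\nu_u(\ell)J_u(k-\ell),$$
$$C_u(\text{exit }\ell)=(1-x_u)\Big(D_k+c_{k,\ell}+\sum_{\ell'}\nu_u(\ell')c_{k,\ell'}\Big)+x_u\gamma J_u(k-\ell).$$
By (13) and the induction hypothesis, $C_u(\text{exit }\ell)\le(1+2\delta)D_k$.

*Step 1: the distribution $\nu_u$.* The part of $C_u(\text{exit }\ell)$ that depends on $\ell$ is
$$c_{k,\ell}+x_u\big(\gamma J_u(k-\ell)-c_{k,\ell}\big).$$
With $z=u/t_k$, it follows that $\nu_u(\ell)\propto M^{\ell-zh_\ell}e^{e_\ell}$, where
$$|e_\ell|\le\eta\Lambda D_k\sum_{v<u}x_v\le\frac{\Lambda\bar x\,\eta D_k}{1-e^{-\delta\eta D_k}}\le\frac{2\Lambda\bar x}\delta=1.$$

Let $j$ be the largest $\ell\in\{0,\dots,n\}$ with $z\le q^{-\ell}$. From $\ell$ to $\ell+1$, the exponent of $M$ changes by $1-zq^{\ell+2}$. This change is at least $1-1/q$ for $\ell\le j-3$, and at most $-(q-1)$ for $j\le\ell<n$.

Every index outside $\{j-2,j-1,j\}$ therefore has probability at most $e^2M^{-(1-1/q)}$. By the choice of $M$, the indices in this set carry probability at least $1-\delta$.

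*Step 2: the cost of continuing.* For each index $\ell\ge0$ in this set, $u\le t_kq^{-\ell}=t_{k-\ell}$. The induction hypothesis thus applies at state $k-\ell$. By (12) and $q^{j+1}\ge\min\{q^n,1/z\}$,
$$J_u(k-\ell)\ge(1-\delta)^2q^{p(j-2)}D_k-\xi\ge(1-\delta)^2q^{-3p}\psi(z)D_k-\xi.$$
At the other indices, $J_u(k-\ell)\ge-\xi$. So every non-exit action has action cost at least
$$\gamma(1-\delta)^4q^{-3p}\psi(u/t_k)D_k-2\xi.$$

*Step 3: summation.* Since $\psi$ is nonincreasing and $t\le t_k$,
$$\sum_{u<t}\psi(u/t_k)\ge t_k\int_0^{t/t_k}\psi(z)\,dz\ge tI.$$
Using $2\xi\le\delta D_k$ and (11), we obtain
$$\log\frac{o_t(k)}{o_0(k)}\le\eta D_kt\big(1+3\delta-\gamma(1-\delta)^4q^{-3p}I\big)\le-\delta\eta D_kt.$$
This completes the induction. ∎

Since $T\le t_K$, Lemma C.1 and (12) give $J_T(K)\ge(1-\delta)^2D_K-\xi\ge D_K/2$. Finally, $D_K=\Omega(T^{-p}/\log T)$, which proves Theorem 5.1. ∎

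## Appendix D. Proof of Theorem 5.2

We construct a game with a potential in $(0,2]$ for any stepsize $\eta\in(0,1]$. Halving all rewards and doubling the stepsize leaves the dynamics unchanged, which gives the normalized statement.

### D.1 The game

Set
$$\delta=\tfrac1{200},\qquad M=\lceil(eK/\delta)^{1/\delta}\rceil,\qquad t_j=2^j\Big\lceil\frac{2\log M}{\eta\gamma\delta}\Big\rceil,\qquad c_j=\frac{\log M}{\eta t_j}\quad(1\le j\le K).$$
Then $\sum_jc_j\le\gamma\delta/2$. Also set
$$C=\frac{100H}\gamma,\quad\Lambda=\max\Big\{C+1,\frac{K+1}\delta\Big\},\quad\rho=\frac1{23KM},\quad W=\Big\lceil e^{\eta t_1/3}\max\Big\{\frac{48}\rho,\frac\Lambda\delta\Big\}\Big\rceil.$$
For fixed $\gamma$, both $M$ and $W$ are polynomial in $K$.

Agent $0$ has one action *go* and $W$ copies of *stay*. Each agent $j\in\{1,\dots,K\}$, called a clock, chooses a bit, with $M$ copies of $0$ and one copy of $1$. The last agent has a single action. Let $c(a)$ be the sum of $c_j$ over the clocks that play $0$.

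The states are $s_0$, two leaves $z\in\{0,1\}$, and an absorbing state $\bot$. From $s_0$, the next leaf equals the parity of the bits with probability $1-\delta$, and is the other leaf otherwise. Both leaves lead to $\bot$.

At leaf $z$, let $v$ indicate that the parity of the bits played there equals $z$, and let $y$ indicate go. Agents $0,\dots,K$ receive $\phi$. The last agent's reward is chosen to produce the totals below.

| State | $\phi$ | Sum of all rewards |
|---|---|---|
| $s_0$ | $1-c(a)$ | $0$ |
| leaf | $1+y(v-\frac34)-c(a)$ | $(1-\gamma)C+(1-v)+\Lambda y$ |
| $\bot$ | $1$ | $(1-\gamma)C$ |

The last agent cannot deviate, so this is an MPG with potential $\phi$. It satisfies $0<\Phi_\pi\le2H\le\gamma C\le V_\pi$.

### D.2 Smoothness

Let $\alpha=(C+\frac15)/(C+1+\Lambda)$. Definition 4.1 is immediate at $\bot$. We treat the other states together, dividing all values by $\gamma$ when the initial state is $s_0$.

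Under $\pi$, let $\omega$ be the distribution of the visited leaf, and let $y_z,v_z$ be the means of $y,v$ at leaf $z$. The support of $\omega$ does not depend on the policy, and $\omega\ge\delta$ on it. Let $Y$ be the largest $y_z$ on this support. Let $\bar y_z$ be the probability of go under $\bar\pi$, and let $1-w$ be its smallest value on the support. Then
$$V_\pi=\sum_z\omega_z(C+1-v_z+\Lambda y_z).$$

By deviating to $\bar\pi^0$, agent $0$ gains at least $\sum_z\omega_z\bar y_z(v_z-\frac34)-Y$. Each clock loses at most $Y$ plus its own side costs, and these side costs total at most $\delta$ over all clocks. We have $\Lambda\delta\ge K+1$ and $1-v+\bar y(v-\frac34)\ge\bar y/4$. Hence
$$\sum_iV^i_{\bar\pi^i,\pi^{-i}}\ge C+\frac{1-w}4-\delta\ge C+\frac15-\frac w4.$$

On the other hand, $\alpha\Lambda\delta\ge C\delta/2\ge1/4$, so
$$\alpha V_{\bar\pi}\le\alpha\big(C+1+\Lambda(1-\delta w)\big)\le C+\frac15-\frac w4.$$
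The game is therefore $(\alpha,0)$-smooth. Playing go with the wrong parity at both leaves maximizes welfare. In the original units,
$$\alpha\max_\pi V_\pi(s_0)=\gamma\big(C+\tfrac15\big).$$

### D.3 The dynamics

Call an iteration $u$ *regular* if $|u/t_j-1|\ge\delta$ for all $j$. Each $j$ with $(1-\delta)t_j<t$ accounts for at most $2\delta t_j+1\le3\delta t_j$ irregular iterations. Summing the geometric series, at most $7\delta t$ of the iterations $u<t$ are irregular.

Call the parity of $|\{j:t_j\le u\}|$ the *nominal parity*. It alternates on the intervals $[0,t_1),[t_1,t_2),\dots$, each of which is at most twice as long as the previous one. For $t\le t_K$, it therefore takes each value at most $(2t+t_1)/3$ times before $t$.

Let $Y_t$ be the larger of the two probabilities of go at the leaves. We claim that
$$Y_t\le W^{-1}\exp\big(\eta(t_1/3-t/24)\big)\qquad(t\le t_K). \tag{14}$$

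Suppose this holds before $t$. Then $\eta\sum_{u<t}Y_u\le48e^{\eta t_1/3}/W\le\rho$. At a leaf, the action values of the two bits of clock $j$ differ by $c_j$, up to an error of at most $Y_u$. At every $u\le t$, the log-odds of bit $1$ are therefore within $\rho$ of
$$(u/t_j-1)\log M. \tag{15}$$

At a regular iteration, bit $j$ then differs from $\mathbb 1[u\ge t_j]$ with probability at most $eM^{-\delta}\le\delta/K$. So the parity is nominal with probability at least $1-\delta$. At either leaf,
$$\sum_{u<t}\big(v_z(u)-\tfrac34\big)\le\frac{2t+t_1}3+8\delta t-\frac{3t}4\le\frac{t_1}3-\frac t{24}.$$
The odds of go equal $W^{-1}$ times the exponential of $\eta$ times this sum. This proves (14).

We turn to $s_0$. At the two leaves, the log-odds of clock $j$ differ by at most $2\rho$. Its probabilities of playing $0$ there differ by at most $4\rho\,eMe^{-\eta c_ju}$. Consequently,
$$\eta\sum_{u<t_K}|\Phi_u(0)-\Phi_u(1)|\le\rho+8e\rho KM\le1.$$
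The log-odds of the clocks at $s_0$ are thus within $1$ of (15). At regular iterations, the parity at $s_0$ is also nominal with probability at least $1-\delta$.

At every regular iteration, it follows that $v=1$ at the visited leaf with probability at least $1-3\delta$. For any $T\le t_K$, this probability averages at least $1-10\delta$ over $t<T$. Also $\Lambda Y_t\le\delta$ by (14). Therefore
$$\frac1T\sum_{t<T}V_{\pi_t}(s_0)\le\gamma(C+11\delta)<\gamma\big(C+\tfrac1{10}\big).$$
By always playing go, agent $0$ would gain at least $\gamma(\frac14-11\delta)\ge\gamma/6$ on average. Since $t_K\ge2^K$ and $C$ depends only on $\gamma$, both claims follow. ∎
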